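# Unavoidable Disagreement in Optimal Learning before Choice: Three or More Signal Streams and a Good Outside Option

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesian decision makers face the learning problem of Ke and Villas-Boas, with $n$ homogeneous alternatives and an outside option worth at least the average of the two possible payoffs. Signals arrive in real time, and a fraction $\delta>0$ of their noise variance is private. With two alternatives and a common prior, there is an optimal strategy under which the probability of disagreement vanishes with $\delta$. We show that this fails for every $n\ge3$. At any common prior at which learning is worthwhile and all alternatives are under consideration, there is a constant $d>0$, independent of $\delta$, such that any two strategies within $d\delta^{12}$ of optimal adopt different alternatives with probability at least $d$. A tolerance polynomial in $\delta$ is necessary. At such priors, no optimal strategy is a function of the signals and an independent random seed.

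Two further results concern exactly optimal strategies and $n\ge3$ alternatives with equal priors above the consideration threshold. The decision makers agree with probability $O(1/n)$, uniformly in $\delta>0$. If their signals are identical but one of them has a prior higher by $r$ on one alternative, the least possible probability of disagreement has exact order $r^{\gamma_n}$, where $\gamma_n=\frac4\pi\arctan\frac1{n-1}$.

Keywords: *Bayesian Learning; Dynamic Allocation; Optimal Stopping; Disagreement; Noise Sensitivity; Walsh Brownian Motion*

JEL Classification: C61, D83

## 1. Introduction

People who choose among the same alternatives often draw on the same sources of information. Consider two scouts at a tournament, each of whom may sign one player. A scout can watch only one match at a time and misses what happens in the others. The scouts have the same objective and the same prior, and when they watch the same match they perceive almost the same thing. One would expect them to sign the same player almost always.

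We examine this expectation in the model of Ke and Villas-Boas (2019), henceforth KV. (Our numbering follows their June 2017 version.) In that model each alternative has a high or a low payoff, and a decision maker pays a flow cost to observe a Brownian signal about one alternative at a time. With two alternatives and a good outside option, KV show that she should always learn about the current leader. They construct her beliefs as a weak solution of a stochastic differential equation, their equation (xiii). Their footnote 10 leaves open whether the solution is strong, that is, whether the signals determine what she does. They study three alternatives numerically.

We determine how far this construction can be strengthened, and what follows for choices. Throughout, the alternatives are homogeneous, the outside option is worth at least the average of the two payoffs, and signals run in calendar time, as in KV's equation (xiii). A fraction $\delta$ of each decision maker's noise variance is private.

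With two alternatives the solution is strong, and the expectation about the scouts is correct. With three or more it is false. Suppose that learning is worthwhile at the common prior and that every alternative is under consideration. We find that the probability of adopting different alternatives is bounded below by a constant that does not depend on $\delta>0$. The bound holds however ties are broken, and even if the decision makers share their randomization. It also covers all strategies whose loss is at most a constant times $\delta^{12}$, including rules that switch only finitely often.

For exactly optimal strategies and equal priors across alternatives, we obtain two sharp orders of magnitude. First, the probability of agreement is $O(1/n)$ for every $\delta>0$, as it would be with independent signals. Second, when signals are identical, a difference of $r$ in one prior forces disagreement with probability of order $r^{\gamma_n}$, and this order is attained. The exponent is about $0.59$ for three alternatives and $0.14$ for ten.

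The intuition comes from ties. Following the leader brings the trailing alternatives to a common level, and the decision maker keeps returning to a tie among all of them. With any private noise, two decision makers essentially never return at the same moment. Suppose one is at the tie while the other is pursuing alternative $j$. One of the $n$ ways out of the tie leads toward her colleague, and $n-1$ lead away. These effects cancel when $n=2$. When $n\ge3$ they push the two apart at every scale.

This mechanism is due to Tsirelson (1997). He used slightly decorrelated copies to prove that Walsh Brownian motion on three or more rays cannot live in a Brownian filtration. The closest work to ours is Hajri and Raimond (2016). They drive each ray by its own Brownian motion, show that the resulting equation has a strong solution for two rays but not for more, and relate pairs of solutions to obliquely reflected Brownian motion. Hajri and Arnaudon (2016) study conditionally independent solutions. We borrow Tsirelson's coupling idea and the harmonic functions of Varadhan and Williams (1985), which Hajri and Raimond also use. Our $\gamma_n$ is the Varadhan–Williams parameter of that reflected process.

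Once the learning problem is solved, the qualitative distinction between two and three alternatives could be deduced from those papers. The results just described concern exact Walsh processes, however, and give no bound for a strategy that makes small mistakes. Our main contribution is a bound for arbitrary approximately optimal controls, with a tolerance polynomial in $\delta$. We also carry the analysis through drift and endogenous stopping to obtain sharp orders for the final choices.

Following the leader has also been studied when exactly one of several channels carries a signal (Ernst et al. 2020, Simchi et al. 2027). Cox and Robinson (2023) give a different control problem that leads to equations without strong solutions. Our question resembles replicability in learning theory (Impagliazzo et al. 2022), where two runs share a seed and have independent data. Here even the data are almost identical.

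Section 2 sets up the problem and Section 3 solves it for one decision maker. Section 4 gives the lower bound on disagreement. Section 5 treats many alternatives and different priors, and Section 6 concludes. Proofs are in the Appendix.

## 2. Optimal Learning Problem

There are $n\ge2$ alternatives with payoffs normalized to $\pi_i\in\{0,1\}$, and an outside option worth $\pi_0\in[1/2,1)$. A decision maker (DM) regards the payoffs as independent, with prior means $x(0)\in(0,1)^n$. Alternative $i$ emits the stream $dS_i=\pi_i\,dt+\sigma\,dW_i(t)$, where the $W_i$ are independent Brownian motions. At time $t$ the DM observes the increment of one stream $I_t$, at flow cost $c>0$. She stops at a time $\tau$ and chooses $A\in\{0,1,\dots,n\}$, so as to maximize $E[\pi_A-c\tau]$.

Put $B_i=(S_i-t/2)/\sigma$. Given the payoff vector $\pi$, this is a Brownian motion with drift $\mu_i=\pm\mu$, where $\mu=1/(2\sigma)$. By Bayes' rule, the *scores* $z_i=\sigma\ln\frac{x_i}{1-x_i}$ satisfy

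$$dz_i=\mathbb 1\{I_t=i\}\,dB_i,\qquad t\le\tau. \tag{1}$$

We freeze beliefs at $\tau$, identify beliefs with their scores, and set $x_0=\pi_0$. The ordered coordinates are $x_{(1)}\ge\dots\ge x_{(n)}$, and a *leader* is an alternative with $x_i=x_{(1)}$.

Since we seek lower bounds, we define strategies broadly. Take any filtered space with measures $P_\pi$ under which $B$ is a $(\mathcal G_t)$-Brownian motion with the drifts above. A *strategy* is a triple $(I,\tau,A)$ adapted to a subfiltration $(\mathcal F_t)$, such that the process $x(t)$ given by (1) is the posterior mean of $\pi$ given $\mathcal F_t$. This includes all rules based on observed increments and independent randomization, as well as KV's weak solutions.

A strategy is *strong* if $(\mathcal F_t)$ is contained in the filtration generated by $B$ and an independent seed drawn at time zero. The *loss* of a strategy is the value $V(x(0))$ minus its expected payoff.

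A second DM, marked by primes, faces the same payoffs. The pair $(B,B')$ is a Brownian motion in a common filtration, $B'$ has the same drift as $B$, and

$$d\langle B_i,B'_j\rangle=\rho\,\mathbb 1\{i=j\}\,dt,\qquad \rho=1-\delta\in[0,1].$$

We place no further restriction on the dependence between the two strategies.

The use of calendar time matters. KV's equation (4) instead gives each signal a clock that advances only while it is observed, like an archive read in a fixed order. The two descriptions give one DM the same optimal distribution of outcomes, but they couple two DMs differently. Our results concern streams.

## 3. Optimal Learning Strategy

We first need to know what a nearly optimal DM must do. Let

$$\psi(s)=\frac{\sigma\sqrt{2c}}{s(1-s)}.$$

KV's single-alternative thresholds $\underline x<\pi_0<\overline x$, given by their equations (17) and (18), satisfy

$$\int_{\underline x}^{\overline x}\psi(s)^2ds=1,\qquad \int_{\underline x}^{\overline x}s\,\psi(s)^2ds=\pi_0. \tag{2}$$

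Because $\psi$ is symmetric about $1/2$ and $\pi_0\ge1/2$, we have $\underline x+\overline x\ge1$. Alternative $i$ is *under consideration* if $x_i>\underline x$.

Given beliefs $x$, let $N(s)=\#\{i:x_i>s\}$. For $\underline x\le s\le x_{(2)}$, solve

$$\dot b=\frac{(N-1)\,p}{\psi(b)^2(b-s)},\qquad p(s)=1-\int_s^{b(s)}\psi^2,\qquad b(\underline x)=\overline x, \tag{3}$$

where the dot denotes $d/ds$. Keep $b$ constant above $\max\{x_{(2)},\underline x\}$, and call that constant $\overline X(x)$. For $n=2$ this is KV's adoption boundary. The *learning region* is

$$\mathcal L=\{x:\underline x<x_{(1)}<\overline X(x)\}.$$

The DM *follows the leader* if $I_t$ is always the leader with the smallest index.

**LEMMA 1:** *Outside $\mathcal L$, the value is $V(x)=\max\{x_{(1)},\pi_0\}$. On $\mathcal L$,*

$$V(x)=x_{(1)}+\int_{x_{(1)}}^{\overline X(x)}(s-x_{(1)})\psi(s)^2ds>\max\{x_{(1)},\pi_0\}.$$

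*It is optimal to follow the leader until beliefs leave $\mathcal L$, and then take the best option. Moreover, there is a continuous function $\lambda>0$ on $(0,1)^n$ such that the loss of every strategy is at least the expectation of*

$$\Xi=\int_0^\tau\lambda(x)\big[x_{(1)}-x_{I}+\operatorname{dist}(x,\mathcal L)\big]dt+V(x(\tau))-x_A(\tau). \tag{4}$$

The terms of (4) charge the DM for watching a trailing alternative, for learning too long, and for stopping early or choosing badly.

## 4. Likelihood of Disagreement

### Two Alternatives

In scores, the variable diffusion coefficient mentioned in KV's footnote 10 disappears. Their question then reduces to the perturbed Tanaka equation of Prokaj (2013); see also Fernholz et al. (2013).

**PROPOSITION 1:** *For $n=2$, the optimal strategy of Lemma 1 is strong. If two DMs with a common prior use it, then $P_\pi(A\ne A')\to0$ as $\delta\to0$, for every $\pi$.*

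### Three or More Alternatives

Our main result is that a third alternative destroys this continuity.

**THEOREM 1:** *Let $n\ge3$, and let the common prior lie in $\mathcal L$ with every alternative under consideration. There is $d>0$, depending only on the prior and on $n,c,\sigma,\pi_0$, with the following property. For every $\delta\in(0,1]$, every pair of strategies with losses at most $d\delta^{12}$, and every $\pi$,*

$$P_\pi(A\ne A',\ A\ne0,\ A'\ne0)\ge d.$$

Any fixed strong strategy is insensitive to sufficiently small noise. Theorem 1 therefore shows that the weak formulation cannot be dispensed with.

**COROLLARY 1:** *Under the hypotheses of Theorem 1, no strong strategy is optimal.*

Strong strategies do approach the value. They can also restore agreement at a loss that is polynomial in $\delta$.

**PROPOSITION 2:** *Fix $n$ and a common prior. There is $C$ such that, for every $\delta\in(0,1]$, some strong strategy with finitely many switches has loss at most $C\delta^{1/30}$ and, when both DMs use it, gives $P_\pi(A\ne A')\le C\delta^{1/30}$ for every $\pi$.*

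Thus, in the setting of Theorem 1, the loss needed to make disagreement vanish lies between two powers of $\delta$. We have not optimized either exponent.

## 5. Extensions

In this section both DMs are exactly optimal, and $y\in(\underline x,1)$ is fixed.

### 5.1. Many Alternatives

**THEOREM 2:** *There is $C$, depending only on $y,c,\sigma,\pi_0$, such that for all $n\ge3$, all $\delta\in(0,1]$ and all $\pi$, any two optimal strategies for the prior $(y,\dots,y)$ satisfy*

$$P_\pi(A=A')\le C/n.$$

Two DMs whose choices are independent and identically distributed given $\pi$ agree with probability at least $1/(n+1)$. The order in Theorem 2 is therefore best possible. Sharing all but an arbitrarily small part of the noise improves on independence by at most a constant factor.

### 5.2. Different Priors

Now let the streams be identical, so that $\delta=0$. The first DM has prior $(y,\dots,y)$ and the second has prior $(y+r,y,\dots,y)$. With probability $1-O(r)$, the second DM's beliefs fall back to $(y,\dots,y)$. The two distributions of choices therefore differ by only $O(r)$. The realized choices differ far more often.

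**THEOREM 3:** *Let $n\ge3$, $\delta=0$ and*

$$\gamma_n=\frac4\pi\arctan\frac1{n-1}.$$

*There are $\kappa,C>0$, depending only on $n,y,c,\sigma,\pi_0$, such that the following hold for all sufficiently small $r>0$ and every $\pi$.*

1. *Any two strategies that are optimal for the respective priors satisfy $P_\pi(A\ne A')\ge\kappa r^{\gamma_n}$.*
2. *Some such pair satisfies $P_\pi(A\ne A')\le Cr^{\gamma_n}$.*

## 6. Conclusion

With homogeneous alternatives and a good outside option, KV's description of optimal learning extends to any number of alternatives. A strong and stable implementation on real-time signals exists for two alternatives. It does not exist when learning is worthwhile and there are three or more, all under consideration. In that case, different choices by optimizing agents need not indicate any appreciable difference in their tastes, priors or sources.

We leave open the exact power of $\delta$ at which agreement becomes affordable. We also leave open the case of a weak outside option, where the DM sometimes learns about a trailing alternative.

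## APPENDIX

Constants $C$ and $\kappa$ are positive, may change from line to line, and never depend on $\delta$, $r$ or the strategies. We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for its Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $\underline z$ for the score of $\underline x$.

Fix $\pi$. On any finite horizon, let $Q$ have density

$$\exp\Big\{-\frac{\sum_i\mu_i(W_i+W_i')(t)+n\mu^2t}{1+\rho}\Big\}$$

with respect to $P_\pi$. Under $Q$, the pair $(B,B')$ is driftless. The density and its inverse have second moments bounded uniformly in $\rho$. Both are bounded as long as $t,B,B'$ are bounded. The same statements hold for any other common constant drift.

### Construction of the Belief Updating Process

The occupation formula and Tanaka's formula, applied to each $z_i-z_j$, give for any allocation

$$E_\pi\int_0^{t\wedge\tau}\mathbb 1\{|z_I-z_j|\le a\text{ for some }j\ne I\}\,ds\le Ca(1+t). \tag{5}$$

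In particular, the watched alternative is tied with another only on a null set of times.

Let $\Lambda(t)$ be the time spent watching a non-leader up to $t$. Let $\eta(t)$ be $\Lambda(t)$ plus the sum, over all indices, of the running maxima of the absolute values of

$$\int\mathbb 1\{z_i<z_{(1)}\}dz_i,\qquad \int\mathbb 1\{z_I<z_i\}dB_i,\qquad \int\mathbb 1\{z_i<z_j\}dz_i. \tag{6}$$

Each of these integrates $dB_i$ over a subset of the times counted by $\Lambda$. Put $m(t)=\min_{s\le t}z_{(1)}(s)$.

**LEMMA A1:** *For any allocation and any $t\le\tau$, the following hold with $\eta=\eta(t)$.*

*(i) Over a subinterval of $[0,t]$ in whose interior $i$ never leads, $z_i$ changes by at most $2\eta$. Over one in whose interior $i$ is the only leader, $z_i-B_i$ changes by at most $2\eta$.*

*(ii) $z_i(t)\ge\min\{z_i(0),m(t)\}-2\eta$, and $z_{(2)}(t)\le\min\{z_{(2)}(0),m(t)\}+2\eta$.*

*Proof.* Up to sign, the changes in (i) are increments of the first and second processes in (6). For the first part of (ii), apply (i) from the last time that $i$ led, or from time zero if it never led. For the second part, Tanaka's formula and (5) show that

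$$z_i\wedge z_j-\int\mathbb 1\{z_i<z_j\}dz_i-\int\mathbb 1\{z_j<z_i\}dz_j$$

is nonincreasing for $i\ne j$. Hence $z_{(2)}(t)\le z_{(2)}(s)+2\eta$ for all $s\le t$. ∎

We use Theorem 2.3 of Hajri and Raimond (2016), with equal weights. Consider the star formed by the nonnegative coordinate axes of $\mathbb R^k$, where $k\ge2$, and a standard Brownian motion $W$. Their equation asks for a continuous process $u$ on the star such that

$$df(u)=\sum_i\dot f(u)\mathbb 1\{u_i>0\}\,dW_i+\tfrac12\ddot f(u)\,dt.$$

This is required for every continuous $f$ that is $C^2$ on each closed ray, has bounded first and second derivatives, and has outward slopes at the origin summing to zero. The theorem states that a weak solution exists, is unique in law, and is strong exactly when $k=2$.

A DM who follows the leader has $\eta=0$. By Lemma A1, alternatives that have never led remain at their priors. Once $k\ge2$ alternatives have led, all but at most one of them are at the level $m$. In the driftless case their excess $u$ over $m$ solves the equation above, by Itô's formula for $\sum_if(u_ie_i)-(k-1)f(0)$. Conversely, a solution $u$ yields scores through $dz_i=\mathbb 1\{u_i>0\}dB_i$. Taking $f=u_i-u_j$ shows that these scores follow the leader.

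Concatenating at most $n$ such stages, and applying Girsanov's theorem, gives weak existence and uniqueness in law for following the leader (see also Karatzas 1984). The law of $z$ under $P_\pi$ has density $\exp\{\sum_i\mu_i(z_i(t)-z_i(0))-\mu^2t/2\}$ with respect to the driftless law. So $x(t)$ is the posterior in the filtration of $z$, and every weak solution defines a strategy.

### Proof of Lemma 1

*Step 1: the boundary.* Equation (3) gives

$$\dot p=\psi(s)^2-\frac{(N-1)p}{b-s},\qquad p(\underline x)=0.$$

Thus $p>0$ for $s>\underline x$, and $b$ is nondecreasing. Fix $y<1$ and consider $s\le\min\{y,x_{(2)}\}$. The inequality $p\ge0$ keeps $b$ away from $1$. Since $N\ge2$ below $x_{(2)}$, we have $\dot b>1$ whenever $b-s$ is sufficiently small. Hence the solution exists, and

$$1-b\ \text{ and }\ b-s\ \text{ have positive lower bounds depending only on }y,c,\sigma,\pi_0. \tag{7}$$

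The solution depends continuously on $x$, so $\mathcal L$ is open.

We claim that

$$p(s)<\psi(s)\psi(b)(b-s)\qquad\text{for }\underline x\le s\le x_{(2)}. \tag{8}$$

The argument extends the proof of KV's Lemma 3. The inequality holds at $\underline x$. At a first point of equality, take left derivatives and write $N=N(s-)\ge2$. Then $\dot b=(N-1)\psi(s)/\psi(b)$. Using $\dot\psi(s)=(2s-1)\psi(s)^2/(\sigma\sqrt{2c})$, the derivative of the right side of (8) minus that of the left side is

$$\frac{(b-s)\psi(s)^2\psi(b)}{\sigma\sqrt{2c}}\big[2s-1+(N-1)(2b-1)\big]+(N-2)\psi(s)\big[\psi(s)+\psi(b)\big].$$

This is positive, because $s+b>1$ and $b>1/2$. That is impossible at a first point of equality, so (8) holds.

*Step 2: derivatives.* Let $V$ denote the proposed function, and put $v(s)=s+\int_s^{b(s)}(\xi-s)\psi(\xi)^2d\xi$. For $x\in\mathcal L$, equations (2) and (3) give $v(\underline x)=\pi_0$ and $\dot v=Np$ up to $x_{(1)}$. So $V(x)=v(x_{(1)})>\max\{x_{(1)},\pi_0\}$, and $V$ is continuous.

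Fix all coordinates but $x_j=y$. If $y<\underline x$ or $x\notin\overline{\mathcal L}$, then $V_{jj}=0$. If $x\in\mathcal L$ and $j$ is the only leader, then $V_j=p(y)$ and $V_{jj}=\psi(y)^2$.

It remains to consider $x\in\mathcal L$ with $\underline x<y<x_{(1)}$, where we take $y$ distinct from the other coordinates. For $s>y$, let

$$q(s)=\partial_yv(s)=\psi(b)^2(b-s)\,\partial_yb(s).$$

The unit jump of $N$ at $y$ gives $q(y+)=p(y)$. Differentiating $\dot v=Np$ in $y$ gives $\dot q=-Nq/(b-s)$. Hence

$$q(s)=p(y)\Pi(s),\qquad \Pi(s)=\exp\Big\{-\int_y^s\frac{N(\xi)\,d\xi}{b(\xi)-\xi}\Big\},\qquad V_j=p(y)\Pi(x_{(1)}).$$

This expression for $V_j$ tends to $0$ as $y\downarrow\underline x$, and to $p(y)$ as $y\uparrow x_{(1)}$. It tends to $0$ at the adoption boundary, because $\Pi(x_{(1)})\le(\overline X-x_{(1)})/(\overline X-x_{(2)})$. It is continuous when $y$ crosses another coordinate. Thus $V$ is $C^1$ and piecewise $C^2$ along each coordinate line, with $0\le V_j\le1$.

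The total derivative of $p(y)$ in $y$ is $\psi(y)^2-N(y)p(y)/(b(y)-y)$. Its second term cancels the contribution of the lower limit in $\Pi$, which leaves

$$V_{jj}=\Pi(x_{(1)})\Big[\psi(y)^2+\int_y^{x_{(1)}}\frac{N}{(b-s)\Pi(s)}\Big(\frac{p(y)\Pi(s)}{\psi(b)(b-s)}\Big)^2ds\Big].$$

The ratio in parentheses has logarithmic derivative

$$-\frac{N-1+\dot b}{b-s}-\frac{\dot\psi(b)\dot b}{\psi(b)}\le0.$$

By (8), its value at $s=y$ is $\omega\psi(y)$ for some $\omega<1$, and $\omega$ stays away from $1$ on compact sets of beliefs. Since $N/((b-s)\Pi)$ is the derivative of $1/\Pi$, and $b-s\le1$,

$$1\ge1-\frac{V_{jj}}{\psi(y)^2}\ge(1-\omega^2)\big(1-\Pi(x_{(1)})\big)\ge(1-\omega^2)\big(1-e^{-(x_{(1)}-y)}\big).$$

Combining the cases, there is a continuous $\lambda>0$ such that, almost everywhere,

$$c\ge c\Big(1-\frac{V_{jj}}{\psi(x_j)^2}\Big)\ge\lambda(x)\big[x_{(1)}-x_j+\operatorname{dist}(x,\mathcal L)\big]. \tag{9}$$

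*Step 3: verification.* We may assume $E\tau<\infty$. Under the DM's prior, the $x_j$ are orthogonal $(\mathcal F_t)$-martingales, and $\frac12\psi(x_j)^2d\langle x_j\rangle=c\,\mathbb 1\{I=j\}dt$. Apply Itô's formula to mollifications of $V$, stopped on compact sets. Using (9) and passing to the limit gives

$$V(x(0))-E[x_A(\tau)-c\tau]\ge E\,\Xi\ge0.$$

Now let the DM follow the leader until she leaves $\mathcal L$. By (5), at almost every time she watches the only leader. There the mollified second derivative converges to $\psi(x_I)^2$, and it is locally bounded. So $EV(x(\tau\wedge t))=V(x(0))+cE[\tau\wedge t]$. Thus $E\tau<\infty$ and the strategy attains $V$. ∎

### Proof of Proposition 1

The difference $Y=z_2-z_1$ solves $dY=\mathbb 1\{Y>0\}dB_2-\mathbb 1\{Y\le0\}dB_1$. This is the case $k=2$ above, which has a strong solution under $Q$. The same functional of $B$ solves it under each locally equivalent measure $P_\pi$. So the strategy is strong.

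Now consider any strong strategy, used by both DMs with the same seed. Each indicator $\mathbb 1\{A=i\}$ can be approximated in $L^1(P_\pi)$ by a bounded function of the seed and finitely many values of $B$, continuous in those values. The approximation error is the same for $B'$. Writing $W'=\rho W+\sqrt{1-\rho^2}\,W''$ with $W''$ independent, we conclude that $P_\pi(A\ne A')\to0$ as $\delta\to0$. ∎

### Nearly Optimal Strategies

For a compact set $\mathcal K$ of scores, let $\tau_{\mathcal K}$ be the minimum of $\tau$, $3$ and the exit time from $\mathcal K$.

**LEMMA A2:** *If the loss is at most $\varepsilon\le1$, then $E_\pi\Xi\le C\varepsilon$ and $E_\pi\eta(\tau_{\mathcal K})\le C\varepsilon^{1/4}$. If the loss is zero, then $\Xi=\eta(\tau)=0$ almost surely.*

*Proof.* The first bound holds because $\pi$ has positive prior probability. By (4), the expected time before $\tau_{\mathcal K}$ with $z_{(1)}-z_I>a$ is at most $C\varepsilon/a$. By (5), the expected time with $0<z_{(1)}-z_I\le a$ is at most $Ca$. Hence $E_\pi\Lambda(\tau_{\mathcal K})\le C\sqrt\varepsilon$. Each process in (6) has quadratic variation at most $\Lambda$ and accumulated drift at most $\mu\Lambda$, so Doob's inequality gives the second bound. The last claim follows directly from (4). ∎

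The next lemma turns different leaders into different choices.

**LEMMA A3:** *Fix a compact $\mathcal K\subset\mathcal L$ and $a>0$. Let both losses be at most $\varepsilon\le1$, and let $T\le2$ be a stopping time. Suppose that on $\mathcal E\in\mathcal G_T$ we have $T\le\tau\wedge\tau'$, both paths have stayed in $\mathcal K$, and the DMs have different leaders at $T$, each ahead by at least $a$ in score. Then*

$$P_\pi(A\ne A',\ A\ne0,\ A'\ne0)\ge\kappa P_\pi(\mathcal E)-C\varepsilon^{1/4},$$

*where $\kappa$ depends only on $\mathcal K$, $a$ and the model parameters.*

*Proof.* By (7), choose $M$ so that every point within distance $1$ of $z+se_i$ lies outside $\overline{\mathcal L}$ whenever $z\in\mathcal K$ and $s\ge M/2$. Let $\mathcal K_1$ be a compact set containing the unit neighborhoods of all $z+se_i$ with $z\in\mathcal K$ and $0\le s\le M$. Choose $a_0>0$ with $8a_0\le\min\{1,a,\min_{\mathcal K}z_{(1)}-\underline z\}$.

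On $\mathcal E$, let $i\ne j$ be the two leaders. Given $\mathcal G_T$, the future increments of $B_i$ and $B_j'$ are independent. With probability at least $\kappa$, both stay within $a_0$ of $Ms$ for $0\le s\le1$.

Suppose that this occurs and that $2\eta(\tau_{\mathcal K_1})\le a_0$. By Lemma A1(i), $z(T+s)$ stays within $2a_0$ of $z(T)+Mse_i$ until time $(T+1)\wedge\tau$. On this tube, $V-x_l$ has a positive lower bound for every $l\ne i$, including $l=0$. On its second half, so does $\operatorname{dist}(x,\mathcal L)$. Thus either the DM adopts $i$, or $\Xi$ exceeds a positive constant. The same holds for the second DM and $j$. By Lemma A2 and Markov's inequality, the exceptional events have total probability at most $C\varepsilon^{1/4}$. ∎

### An Itô Formula for Two Decision Makers

For $h\ge0$, define

$$\ell=(z_{(n)}(0)-m)^+,\qquad u=z-(z_{(n)}(0)-\ell-2h)\mathbf 1,\qquad R=u_{(1)}.$$

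Then $du_i=\mathbb 1\{I=i\}dB_i+d\ell$, and $\ell$ increases only when $R=2h$. Suppose that $\eta\le h$, and that either $m\le z_{(n)}(0)$ or $z_{(2)}(0)=z_{(n)}(0)$. Lemma A1(ii) then gives

$$u\ge0,\qquad u_{(2)}\le4h,\qquad \Lambda\le h. \tag{10}$$

So $u$ is close to the star, and lies on it when $h=0$.

A *test function* is a pair $F=(F^=,F^{\ne})$ of symmetric $C^3$ functions of $(s,s')\in[0,\infty)^2$ that agree on the axes. Write $F_t$ for $F^=(R,R')$ if the DMs have the same leader at time $t$, and for $F^{\ne}(R,R')$ otherwise, breaking ties by index. Define

$$\mathcal AF^==F^=_{ss}+2\rho F^=_{ss'}+F^=_{s's'},\qquad \mathcal AF^{\ne}=F^{\ne}_{ss}+F^{\ne}_{s's'},$$

$$J_F(s')=F^=_s(0,s')+(n-1)F^{\ne}_s(0,s').$$

Given a constant $t_0$ and a stopping time $T\ge t_0$, define a measure $\nu$ on $[0,\infty)$ by

$$\nu(f)=E_Q\int_{t_0}^T\big[f(R')\,d\ell+f(R)\,d\ell'\big].$$

It records how far one DM is from the tie when the other is at it.

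**LEMMA A4:** *Let $T$ be bounded. On $\{T>t_0\}$, suppose that $T\le\tau\wedge\tau'$, and that throughout $[t_0,T]$ both DMs satisfy (10) and $R,R',\ell,\ell'$ are bounded by a constant. Then*

$$E_Q[F_T-F_{t_0}]=\tfrac12E_Q\int_{t_0}^T(\mathcal AF)_t\,dt+\nu(J_F)+O(h\|F\|_{C^3}),$$

*where the norm is taken on a fixed square containing the range of $(R,R')$.*

*Proof.* Let $F^{ij}$ be $F^=$ if $i=j$ and $F^{\ne}$ otherwise, and put

$$\widetilde F(u,u')=\sum_{i,j}F^{ij}(u_i,u_j')-(n-1)\sum_i\big[F(u_i,0)+F(0,u_i')\big]+(n-1)^2F(0,0).$$

Then $\widetilde F(se_i,s'e_j)=F^{ij}(s,s')$. Apply Itô's formula to $\widetilde F(u,u')$.

Outside a set of times of measure at most $2h$, $I$ and $I'$ are the unique leaders. At those times $(u,u')$ is within $4h$ of $(Re_I,R'e_{I'})$, where the coefficient of $dt$ is $\frac12\mathcal AF$.

When $\ell$ increases, $(u,u')$ is within $4h$ of $(0,R'e_j)$ for some $j$. At that point the coefficient of $d\ell$ is $\sum_i\partial_{u_i}\widetilde F=J_F(R')$. The term in $d\ell'$ is symmetric.

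Each of these replacements costs $O(h\|F\|_{C^3})$, as does replacing $\widetilde F$ by $F$ at the two endpoints. ∎

We use three families of test functions.

*Polynomials.* Suppose $R,R'\le1$. Taking $F^==F^{\ne}=s+s'-s^2-s'^2\ge0$ gives

$$n\,\nu(1)\ge2E_Q[T-t_0]-E_Q[R(t_0)+R'(t_0);\,T>t_0]-Ch. \tag{11}$$

Taking $G^==0$ and $G^{\ne}=ss'$ gives

$$E_Q[G_T;\,T>t_0]\ge(n-1)\,\nu(s)-Ch, \tag{12}$$

where $\nu(s)$ is the first moment of $\nu$.

*Powers.* For $0<\beta<1$, put

$$w=se^{-\mathrm i\theta/2}+s'e^{\mathrm i\theta/2},\qquad H_\beta=\frac{\operatorname{Re}w^\beta}{\cos(\beta\theta/2)}.$$

Here $\theta=\arccos(-\rho)$ defines $H^=_\beta$, and $\theta=\pi/2$ defines $H_\beta^{\ne}$. Both equal $s^\beta$ when $s'=0$. We have

$$|w|^\beta\le H_\beta\le\frac{|w|^\beta}{\cos(\beta\pi/2)},\qquad |w|\ge\sqrt{\delta/2}\,(s+s').$$

Away from $w=0$, derivatives of order $k\le3$ are bounded by $C|w|^{\beta-k}$. There $\mathcal AH_\beta=0$, because $e^{-\mathrm i\theta}-2\cos\theta+e^{\mathrm i\theta}=0$. Moreover,

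$$\partial_sH_\beta(0,s')=\beta s'^{\,\beta-1}\big[\cos\theta+\sin\theta\tan(\beta\theta/2)\big].$$

It follows that

$$J_{H_\beta}(s)\ge\kappa_\beta s^{\beta-1},\qquad \kappa_\beta=\beta\big[(n-1)\tan(\beta\pi/4)-1\big], \tag{13}$$

with equality when $\delta=0$. The coefficient $\kappa_\beta$ vanishes at $\beta=\gamma_n$. For $n\ge3$ we have $\gamma_n<3/5$, so $\kappa_{3/5}>0$. This is where the third alternative is used.

*A smoothed power.* Let $n\ge3$, $\delta>0$, $K\ge1$ and $H=H_{3/5}$. Put

$$\alpha=3^{-5/2}(\delta/2)^{3/4}K^{-3/2},\qquad Y=\alpha+K(s+s').$$

Fix a smooth convex function $\chi$ with $\chi(\xi)=\xi^+$ for $|\xi|\ge1/2$. Define

$$\Gamma=\begin{cases}Y+\alpha\,\chi\big((H-Y)/\alpha\big),& s+s'\le\alpha/K,\\ H,& s+s'>\alpha/K.\end{cases}$$

The choice of $\alpha$ gives $H\ge3\alpha$ whenever $s+s'\ge\alpha/K$. On the dividing line $Y=2\alpha$, so the two formulas agree near that line. Where $H<\alpha/2$, we have $\Gamma=Y$. Elsewhere $|w|\ge\kappa\alpha^{5/3}$, so derivatives of $(H-Y)/\alpha$ of order $1\le k\le3$ are at most $C_K\alpha^{-5k/3}$. Thus $\Gamma$ is a test function with $C^3$ norm at most $C_K\alpha^{-4}$.

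Convexity of $\chi$ gives $\mathcal A\Gamma\ge0$. At each point, $J_\Gamma$ is a convex combination of $nK$ and $J_H$. In summary, on a fixed bounded square,

$$0\le\Gamma\le C_0,\qquad \mathcal A\Gamma\ge0,\qquad J_\Gamma(s)\ge\min\{K,\kappa_{3/5}s^{-2/5}\},\qquad \|\Gamma\|_{C^3}\le C_K\delta^{-3}, \tag{14}$$

where $C_0$ depends on neither $K$ nor $\delta$.

### Proof of Theorem 1 and Corollary 1

Write $z^0=z(0)$, and fix $z_*\in(\underline z,z^0_{(n)})$. The compact path

$$\mathcal P=\{(z_i^0\wedge s)_{i\le n}:s\ge z_*\}$$

lies in $\mathcal L$. Indeed, truncating beliefs at a level leaves (3) unchanged below that level, and $b(s)>s$. Choose $a\in(0,1/8)$ such that $z_*+a<z^0_{(n)}$ and the closed $2a$-neighborhood $\mathcal K$ of $\mathcal P$ lies in $\mathcal L$.

Put $h=h_1\delta^3$ and $\varepsilon=d\delta^{12}$. The small constant $h_1$ is chosen after all the constants below, and $d$ is chosen last.

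Let $\mathcal N$ be the event that, for one of the DMs, $\eta(\tau_{\mathcal K})\ge h$ or she stops in $\mathcal K$ by time $3$. By Lemma A2, $P_\pi(\mathcal N)\le Cd^{1/4}/h_1$. By the Cauchy–Schwarz inequality, a small $d$ also makes $\mathcal N$ as unlikely as we wish under the other measures used below.

*Step 1: both DMs reach a near tie.* Let $a_0>0$ be small, with $h\le a_0$. Let $\widetilde Q$ give every $B_i$ and $B_i'$ the drift $-\sum_l(z_l^0-z_*)/t_0$ on $[0,t_0]$. Take $t_0\le1$ so small that, with $\widetilde Q$-probability at least $3/4$, the martingale parts of all $B_i$, all $B_i'$, $\sum_iz_i$ and $\sum_iz_i'$ stay within $a_0$ of zero on $[0,t_0]$. Work on this event, outside $\mathcal N$, up to time $t_0\wedge\tau_{\mathcal K}$.

On any interval where $z_{(1)}-m>2a_0$, the level $m$ is constant and the leader is unique by Lemma A1(ii). By Lemma A1(i) and the negative drift, the leader gains at most $4a_0$ over that interval. Hence $z_{(1)}\le m+6a_0$.

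Until $i$ first leads, $z_i\le z_i^0+2a_0$. From then on, $m\le z_i^0+2a_0$. Together with Lemma A1(ii), these bounds give

$$|z_i-z_i^0\wedge m|\le8a_0\quad\text{for all }i.$$

Also, $\sum_iz_i$ stays within $a_0$ of the line from $\sum_iz_i^0$ to $nz_*$. So $z$ stays within $O(a_0)$ of $\mathcal P$. In particular, the DM neither leaves $\mathcal K$ nor stops, and $z(t_0)=z_*\mathbf 1+O(a_0)$. The same holds for $z'$.

Let $\mathcal E$ be the event that, up to $t_0$, both DMs stay in $\mathcal K$, neither stops, $\eta,\eta'<h$, and both end within $a^2/100$ of $z_*\mathbf 1$. For small $a_0$ and $d$, we have shown that $\widetilde Q(\mathcal E)\ge1/2$. Hence $Q(\mathcal E)\ge q_0$, for a constant $q_0>0$ independent of $\delta$, $h_1$ and $d$.

*Step 2: $\nu$ has substantial mass.* Off $\mathcal E$, set $T=t_0$. On $\mathcal E$, let $T$ be the first time after $t_0$ at which a DM stops, or $\max\{\eta,\eta'\}=h$, or

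$$t-t_0+\|z(t)-z(t_0)\|^2+\|z'(t)-z'(t_0)\|^2=a^2.$$

On $\mathcal E$ we have $m(t_0),m'(t_0)<z^0_{(n)}$, so Lemma A4 applies. For small $h_1$, we have $R,R'\le1$ throughout and $R(t_0),R'(t_0)\le a^2/24$.

On $\mathcal E\setminus\mathcal N$, it is the displayed equality that ends the interval. Optional stopping gives

$$3E_Q[T-t_0]\ge a^2Q(\mathcal E\setminus\mathcal N)\ge a^2Q(\mathcal E)/2.$$

By (11), for small $h_1$,

$$\nu(1)\ge\nu_0:=\frac{a^2q_0}{8n}.$$

*Step 3: the mass is not concentrated near zero.* Take $K=2(C_0+1)/\nu_0$. Lemma A4 and (14) give

$$\nu(J_\Gamma)\le C_0+C_Kh\delta^{-3}=C_0+C_Kh_1\le C_0+1$$

for small $h_1$. Since $J_\Gamma\ge K$ on $[0,s_K]$, where $s_K=(\kappa_{3/5}/K)^{5/2}$, this interval has mass at most $\nu_0/2$. Therefore $\nu(s)\ge s_K\nu_0/2$.

*Step 4: different choices.* Put $a_1=s_K\nu_0/4$. For small $h_1$, (12) gives $E_Q[G_T;\mathcal E]\ge2a_1$. Since $G_T\le1$ on $\mathcal E$, the event $\mathcal E\cap\{G_T\ge a_1\}$ has $Q$-probability at least $a_1$, and hence $P_\pi$-probability at least $\kappa a_1^2$. On it the leaders differ, and each is ahead by at least $a_1-4h\ge a_1/2$.

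Lemma A3 now bounds the probability of adopting different alternatives below by $\kappa a_1^2-Cd^{1/4}$. This exceeds $d$ when $d$ is small, which proves the theorem.

If a strong optimal strategy existed, both DMs could use it with the same seed. The proof of Proposition 1 would give $P_\pi(A\ne A')\to0$ as $\delta\to0$, contradicting the theorem. ∎

### Proof of Proposition 2

We round the data, a device familiar from replicable algorithms. Put $a=\delta^{1/30}$, and use at most $\lceil a^{-7}\rceil$ periods of length $a^6$. The DM rounds each period's observed increment of $B$ down to a multiple of $a^{10}$ and adds it to a record $\hat z$, which starts at $z(0)$. At the ends of periods, $|\hat z-z|\le2a^3$.

She stops when the periods run out or when $\hat z$ is within $3a^2$ of the complement of $\mathcal L$, and takes the option that is best at $\hat z$. Otherwise she watches the first leader of $\hat z$ for one more period.

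Applying the one-dimensional Itô formula in each period shows that her loss is

$$E\Big[c\int_0^\tau\Big(1-\frac{V_{II}}{\psi(x_I)^2}\Big)dt+V(x(\tau))-x_A(\tau)\Big].$$

The integrand lies in $[0,1]$, and vanishes when $x\in\mathcal L$ and $I$ is the only leader. Outside an event of probability $O(a^2)$, no $B_i$ oscillates by more than $a^2$ in any period. Then $z$ stays in $\mathcal L$ while she learns, and $z_{(1)}-z_I\le5a^2$. By (5), the integral has expectation $O(a)$.

The same Itô formula gives $cE\tau\le1+O(a)$, so the periods run out with probability $O(a)$. If she stops earlier, then $V-x_A=O(a^2)$, because $V$ is Lipschitz. The loss is therefore $O(a)$.

While the two records agree, the DMs watch the same stream. Under $P_\pi$, the half-sum and half-difference of their increments are independent Gaussians. Their standard deviations are of orders $a^3$ and $a^3\sqrt\delta$. A grid point therefore separates the two increments with probability $O(a^{-7}\sqrt\delta)$. Summing over periods gives $P_\pi(A\ne A')=O(a^{-14}\sqrt\delta)=O(a)$. ∎

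### Proof of Theorem 2

The following facts hold for both priors of Section 5. By Lemma A2, an optimal strategy satisfies (10) with $h=0$, stays in $\overline{\mathcal L}$, and stops outside $\mathcal L$ with a best option.

Let $\bar\ell$ be the score of $y$ minus $\underline z$. The adoption boundary takes the form $R=\bar R(\ell)$ for $0\le\ell\le\bar\ell$. The function $\bar R$ is Lipschitz for each $n$, and by (7),

$$0<R_-\le\bar R\le R_+<\infty$$

with $R_\pm$ independent of $n$. At $\tau$, either $R=\bar R(\ell)$ and the DM adopts her leader, or $u=0$, $\ell=\bar\ell$ and she takes the outside option.

Let $f(s)=1-e^{-2\mu s}$. Under $P_\pi$, Itô's formula shows that

$$f(u_i)-2\mu\ell\ \text{ is a supermartingale, and }\ \sum_i(e^{2\mu u_i}-1)-2\mu n\ell\ \text{ is a submartingale.} \tag{15}$$

Now take the prior $(y,\dots,y)$. At most one $u_i$ is positive, so the second statement gives $E_\pi\ell(\tau)\le C/n$. Hence $P_\pi(A=0)\le C/n$.

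Apply Lemma A4 to $\Gamma$, with $h=0$, $t_0=0$ and $T=\tau\wedge\tau'\wedge t$. By (14), $K\nu(\{0\})\le C_0$ for every $K$. Thus, before $\tau\wedge\tau'$, the measure $d\ell+d\ell'$ almost surely gives no mass to times at which $u=u'=0$.

Put $M_i=\min\{f(u_i),f(u_i')\}$. By (15) and Tanaka's formula, its finite-variation part $D_i$ satisfies $dD_i\le2\mu(d\ell+d\ell')$. We claim that the sum obeys the same bound:

$$\sum_idD_i\le2\mu(d\ell+d\ell').$$

Near a time at which $(u,u')\ne(0,0)$, all but at most one of the $M_i$ vanish identically, so their $D_i$ are constant. Times before $\tau\wedge\tau'$ with $u=u'=0$ carry no mass of $d\ell+d\ell'$. Later such times occur only after a DM has taken the outside option, and from then on every $M_i$ is zero. This proves the claim.

On $\{A=A'\ne0\}$, the final value of $\sum_iM_i$ is at least $f(R_-)$. Therefore

$$f(R_-)\,P_\pi(A=A'\ne0)\le2\mu E_\pi[\ell(\tau)+\ell'(\tau')]\le C/n.$$

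Adding the bound on $P_\pi(A=0)$ completes the proof. ∎

### Proof of Theorem 3

Write $\gamma=\gamma_n$, and take $h=t_0=0$. Then $u(0)=0$ and $u'(0)=\tilde re_1$, where $\tilde r\asymp r$. Let $\zeta$ be the first time that $u=u'$. Let $T_a$ be the first time that

$$t+\|B(t)\|^2+\|z(t)-z(0)\|^2+\|z'(t)-z'(0)\|^2=a^2.$$

Choose $a\le1$ so small that, for small $r$, both paths stay in a fixed compact subset of $\mathcal L$ until $T_a$, with $R,R'\le1$. Neither DM stops by $T_a$. Put $T=T_a\wedge\zeta$ and $P_*=Q(T_a\le\zeta)$. On $\mathcal G_T$, the measures $P_\pi$ and $Q$ are comparable up to constant factors.

*Step 1: estimates for any optimal pair.* Since $\rho=1$, we have $H_\beta^==|s-s'|^\beta$. So $(H_\beta)_t\asymp|u-u'|^\beta$.

Apply Lemma A4 to $\chi_k(H_\beta)$, where $\chi_k$ is smooth, vanishes near zero, and is the identity on $[1/k,\infty)$. Stop when $H_\beta$ falls to $1/k$, and let $k\to\infty$. By (13), and by bounded and monotone convergence,

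$$E_Q(H_\gamma)_T=\tilde r^{\gamma},\qquad E_Q(H_{3/5})_T=\tilde r^{3/5}+\kappa_{3/5}\,\nu(s^{-2/5}).$$

The variable $(H_\gamma)_T$ is bounded and vanishes on $\{\zeta<T_a\}$, so $P_*\ge\kappa r^\gamma$. Since $H_{3/5}\le CH_\gamma$ on the unit square,

$$\nu(1)\le\nu(s^{-2/5})\le Cr^\gamma.$$

Optional stopping gives $a^2P_*\le(n+3)E_QT$. With (11), this yields $P_*\le C(r+\nu(1))$. As $\gamma<1$, for small $r$ we conclude that

$$P_*\asymp\nu(1)\asymp\nu(s^{-2/5})\asymp r^\gamma. \tag{16}$$

*Step 2: the lower bound.* Hölder's inequality gives $\nu(1)\le\nu(s)^{2/7}\nu(s^{-2/5})^{5/7}$. So $\nu(s)\ge\kappa r^\gamma$, and (12) gives $E_QG_T\ge\kappa r^\gamma$. Since $G_T\le1$ and $G_T=0$ on $\{\zeta<T_a\}$,

$$Q(G_T\ge a_1)\ge\kappa r^\gamma-a_1P_*\ge\kappa r^\gamma/2$$

for a small constant $a_1$. Comparability of the measures, and Lemma A3 with $\varepsilon=0$, prove part 1.

*Step 3: the upper bound.* Take two weak solutions that follow the leader from the two priors. Realize them with the same $B$ by making them conditionally independent given $B$, as in the Yamada–Watanabe construction (Karatzas and Shreve 1991, Section 5.3.D). After $\zeta$, replace $z'$ by $z+\Delta\mathbf 1$, where $\Delta=\ell(\zeta)-\ell'(\zeta)$. This is again a solution, because a common shift does not change the leader. Each DM stops on leaving $\mathcal L$, so both are optimal. By (16),

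$$P_\pi(T_a\le\zeta)\le Cr^\gamma,\qquad E_\pi[|\Delta|;\,\zeta<T_a]\le C\nu(1)\le Cr^\gamma.$$

It remains to show that $P_\pi(A\ne A'\mid\mathcal G_\zeta)\le C|\Delta|$ on $\{\zeta<T_a\}$. Consider the first DM to stop.

If she adopts, the other DM has the same leader and the same lead $R\ge R_-$. Because $\bar R$ is Lipschitz, that DM is within $C|\Delta|$ of her own boundary. She adopts the same alternative unless its score falls by $R_-$ before rising by $C|\Delta|$. This has probability $O(|\Delta|)$.

If the first DM takes the outside option, the other is at $u=0$, and her $\ell$ can grow by at most $|\Delta|$ more. Summing the supermartingales in (15) shows that she adopts with probability at most $2\mu n|\Delta|/f(R_-)$. This proves part 2. ∎
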